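# The Complexity of Discovering Customer Types Under Independent Stockouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market discovery estimates a rank-based choice model by repeatedly solving an NP-hard subproblem. We ask whether finding customer types is still hard under favorable conditions: sales are generated by a rank-based model, each of $n$ products is available independently with a fixed, known probability, and an average total variation error of $\varepsilon$ on such offer sets is tolerated. In this setting, purchases can be *predicted* in time polynomial in $n$ and $1/\varepsilon$. *Customer types* of the same accuracy can be found from polynomially many periods in time $n^{O(\log(1/\varepsilon))}$, and in polynomial time if the market has polynomially many types. Our main result is a nearly matching lower bound. Under the randomized exponential time hypothesis, and for any fixed polynomial number of periods, finding types takes time $n^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ for each small constant $\varepsilon$, and time $n^{\Omega(\log n)}$ for $\varepsilon=n^{-2}$. The same bounds hold for approximate likelihood maximization on samples of large enough polynomial size.

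*Keywords:* demand estimation; rank-based choice; column generation; stockouts; computational complexity

## 1. Introduction

A retailer whose assortment changes over time needs a demand model that accounts for substitution. The rank-based model describes the market as a distribution over preference lists, called customer types. Each customer buys the first available product on her list. Because the number of lists is factorial, the relevant ones must be found from the data.

The market discovery algorithm of van Ryzin and Vulcano (2015) finds them by column generation, and those authors prove that its subproblem is NP-hard. That result concerns arbitrary offer sets, purchases, and dual weights. In their synthetic experiments, by contrast, offer sets are random, purchases follow a random utility model, and a handful of discovered types gives a good fit. It is natural to suspect that the hardness comes from data that no market would produce, or from demanding more precision than a retailer needs.

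In this paper, we test that suspicion. We assume that the model is correctly specified and that products stock out independently at a fixed, known rate. We accept any set of types whose average prediction error is at most $\varepsilon$, whether or not they are the true types.

We find that prediction is easy but discovery is not. Choice probabilities can be estimated in polynomial time for every market. Types can be found by enumerating all lists of length $O(\log(1/\varepsilon))$. Under the randomized exponential time hypothesis, no method using polynomially many periods improves the exponent of this enumeration by more than a factor of order $\log\log(1/\varepsilon)$. At $\varepsilon=n^{-2}$, the exponent is optimal up to a constant. The difficulty requires a diverse population: if the market has at most $K$ types, discovery takes time polynomial in $n$, $K$, and $1/\varepsilon$.

The lower bound faces two obstacles that a worst-case reduction does not. First, the reduction must generate the sales of a market whose types encode the solution of a hard problem, without knowing that solution. We use secret sharing to make the visible part of the market independent of the solution. Second, types are not identifiable, so an accurate estimate might use lists unrelated to the true ones. We rule this out by following each product in a list with a dedicated substitute. This turns a variance that sales normally conceal into a linear function of sales.

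We review related work in §2 and state the model and results in §3. Section 4 gives the algorithms and §5 the lower bound. Section 6 extends the lower bound to maximum likelihood, and §7 concludes. Proofs of the propositions are in the appendix.

## 2. Literature Review

Farias et al. (2013) and van Ryzin and Vulcano (2015) developed robust and likelihood-based estimators of the rank-based model. Later work speeds up the search for types by branch-and-cut (Méndez-Díaz et al. 2019), by growing partial rankings (Jena et al. 2020), and by dynamic programming (Costa et al. 2026). Jagabathula and Rusmevichientong (2019) show that finding the best fit to arbitrary data is NP-hard, and they identify tractable families of offer sets. Chierichetti et al. (2023, 2024) study fitting and extrapolation from small offer sets. To our knowledge, earlier hardness results for fitting rank-based models do not cover data drawn from the model under independent stockouts.

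The closest work on the algorithmic side is Feldman and Kothari (2014). They learn coverage functions under the uniform distribution in polynomial time, using the monotonicity of their Fourier coefficients. Our §4 adapts that idea to choice data. They also show how to output a hypothesis that is itself a coverage function, in time $\tilde O(n)\,(1/\varepsilon)^{O(\log(1/\varepsilon))}$, and in polynomial time for sparse targets. In a rank-based model, each product's demand is the complement of a coverage function, so one might expect a similar bound with a fixed power of $n$. Our lower bound excludes this. Their evidence that time $n^{O(\log(1/\varepsilon))}$ is optimal concerns misspecified targets and assumes that sparse parities with noise are hard to learn.

The gap between predicting and producing a model of a prescribed form goes back to Pitt and Valiant (1988). Our encoding of solutions follows private circuits and zero-knowledge proofs (Ishai et al. 2003, 2007), with a conversion between multiplicative and additive masks in the spirit of Genelle et al. (2011). Broadbent and Grilo (2022) use locally simulatable encodings to prove hardness of a quantum marginal problem. Routing constraints through a sparse network follows Marx (2010) and Curticapean et al. (2025). Our contribution is to realize such encodings as markets whose sales can be simulated, while every accurate rank-based fit reveals a solution.

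## 3. Problem Description

### 3.1. Model Basics

There are $n\ge2$ products, and $0$ denotes no purchase. A *type* $\sigma$ is an ordered list of distinct products. For $j\in\sigma$, let $B_\sigma(j)$ be the set of products that precede $j$. Offered a set $S$, the type buys its first product in $S$, or nothing if there is none. A *market* $\mathbf x$ is a probability distribution over types, with choice probabilities $\mathbb P(j\mid S,\mathbf x)$. We allow the empty list. Giving it mass $1-\lambda$ represents censored Bernoulli arrivals at rate $\lambda$.

Fix a known rational $p\in(0,1)$ and let $q=1-p$. In each of $T$ independent periods, the offer set $S_t$ contains each product independently with probability $p$. A type is drawn from the true market $\mathbf x^*$, independently of $S_t$. We observe $S_t$ and the outcome $j_t$. Write $(S,J)$ for a generic observation. Averaged over $S$, type $\sigma$ buys $j\in\sigma$ with probability $pq^{|B_\sigma(j)|}$.

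All constants and polynomial degrees may depend on $p$.

### 3.2. Formulation of the Estimation Problems

A *predictor* $\pi$ assigns to each $S$ a distribution on $S\cup\{0\}$. Every market is a predictor. We measure error by

$$d(\pi,\mathbf x)=\tfrac12\,\mathbb E_S\sum_{j}\big|\pi(j\mid S)-\mathbb P(j\mid S,\mathbf x)\big|,$$

the total variation distance between the two laws of $(S,J)$.

Let $0<\varepsilon\le1/2$. An algorithm solves *$\varepsilon$-prediction* if, for every $\mathbf x^*$, with probability at least $2/3$ it returns an efficiently evaluable predictor with $d(\pi,\mathbf x^*)\le\varepsilon$. It solves *$\varepsilon$-discovery* if the predictor is a market, given as a list of types and weights.

**Illustrative Example.** Let $p=1/2$, let $o$ be a product, and let $Q$ be a large set of other products. In one market, every list is $(o,j)$ with $j$ uniform in $Q$. In another, one third of the customers have the list $(o)$, and the rest have $(o,j,a)$ with $j,a$ distinct and uniform in $Q$. Both markets sell from $Q$ with probability $1/4$, and their distance tends to zero as $|Q|$ grows. Thus an accurate estimate need not share any type with the truth.

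### 3.3. Main Results

**Theorem 1.** *In the model of §3.1:*

*(a) $\varepsilon$-prediction can be solved in time polynomial in $n/\varepsilon$.*

*(b) $\varepsilon$-discovery can be solved from $O(n^5/\varepsilon^{10})$ periods in time $n^{O(\log(1/\varepsilon))}$.*

*(c) If $\mathbf x^*$ has at most $K$ types and $K$ is given, $\varepsilon$-discovery can be solved in time polynomial in $nK/\varepsilon$.*

The *randomized exponential time hypothesis* (rETH) says that, for some $\delta'>0$, no bounded-error randomized algorithm solves 3-SAT on $m$ variables in time $O(2^{\delta' m})$. We use the following standard consequence (Impagliazzo et al. 2001, with the reductions of Garey et al. 1976). For some $\delta>0$, no such algorithm decides 3-colorability of $m$-vertex graphs of maximum degree four in time $O(2^{\delta m})$.

**Theorem 2.** *Assume rETH. Fix $p$ and an integer $C\ge1$. There are $\alpha,\varepsilon_0>0$ such that the following hold for algorithms that use at most $n^C$ periods, even if they need only succeed for large $n$.*

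*(a) For each fixed $\varepsilon<\varepsilon_0$, with $\ell=\log(1/\varepsilon)$, no algorithm solves $\varepsilon$-discovery in time $O(n^{\alpha\ell/\log\ell})$.*

*(b) No algorithm solves $n^{-2}$-discovery in time $O(n^{\alpha\log n})$.*

The hard markets have no empty list, so observing arrivals does not help.

An algorithm with running time $f(\varepsilon)n^k$ reads at most $n^{k+1}$ periods when $n$ is large. Applying part (a) with $C=k+1$ and small $\varepsilon$ gives the following.

**Corollary 1.** *Under rETH, $\varepsilon$-discovery cannot be solved in time $f(\varepsilon)n^{k}$ for any function $f$ and constant $k$, however many periods are available.*

## 4. Estimation Procedure

### 4.1. Screening for Substitution Effects

An *arc* is a pair $(A,j)$ consisting of a set of products $A$ and a product $j\notin A$. For a market $\mathbf x$, define

$$c(A,j)=\sum_{\sigma\ni j:\ A\subseteq B_\sigma(j)}x_\sigma\,q^{|B_\sigma(j)|}.$$

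This coefficient cannot increase when $A$ grows, and it is at most $q^{|A|}$.

Let $\xi_a=\mathbf 1\{a\notin S\}-q$ and $\xi_A=\prod_{a\in A}\xi_a$. The $\xi_A$ are orthogonal, with $\mathbb E\,\xi_A^2=(pq)^{|A|}$. Expanding $\prod_{a\in B_\sigma(j)}(q+\xi_a)$ gives

$$\mathbb P(j\mid S,\mathbf x)=\mathbf 1\{j\in S\}\sum_Ac(A,j)\,q^{-|A|}\xi_A. \tag{1}$$

By orthogonality,

$$\mathbb E_{\mathbf x}\big[\mathbf 1\{J=j\}\,\xi_A\big]=p^{|A|+1}c(A,j). \tag{2}$$

Since $q^{|B|}\sum_{A\subseteq B}(p/q)^{|A|}=1$ for every set $B$, we also have

$$\sum_Ac(A,j)(p/q)^{|A|}\le1\qquad\text{for each }j. \tag{3}$$

For $0<\eta<1$, an *$\eta$-sketch* of $\mathbf x$ is a set of arcs $\mathcal A$ with numbers $\hat c(A,j)$ attached, subject to two conditions. The set $\mathcal A$ contains every arc with $c(A,j)\ge\eta$, and for each $j$,

$$\sum_{A:\,(A,j)\in\mathcal A}\big(\hat c(A,j)-c(A,j)\big)^2(p/q)^{|A|}\le\eta .$$

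**Proposition 1.** *(a) An $\eta$-sketch of $\mathbf x$ yields a predictor $\pi$ with $d(\pi,\mathbf x)\le3n\sqrt\eta$. It can be evaluated in time polynomial in $n$ and the size of the sketch.*

*(b) With probability at least $0.95$, an $\eta$-sketch of $\mathbf x^*$ can be computed from the data in time polynomial in $n/\eta$.*

Taking $\eta=(\varepsilon/3n)^2$ proves Theorem 1(a).

### 4.2. The Restricted Likelihood Problem

The log-likelihood is $\mathcal L(\mathbf x)=\sum_t\log\mathbb P(j_t\mid S_t,\mathbf x)$. A standard bracketing argument (Wong and Shen 1995) shows that a high value implies accuracy.

**Proposition 2.** *There is a constant $C_0\ge1$ such that, if $T\ge C_0n^5/\varepsilon^{10}$, then with probability at least $0.95$ every market with $\mathcal L(\mathbf x)\ge\mathcal L(\mathbf x^*)-\varepsilon^2T/4$ satisfies $d(\mathbf x,\mathbf x^*)\le\varepsilon$.*

As in Fiorini (2004), regard $(A,j)$ as an arc from $A$ to $A\cup\{j\}$. A type is then a path starting at $\emptyset$. Given a set of arcs $\mathcal A$, let $\sigma^\circ$ be the longest prefix of $\sigma$ that uses only arcs of $\mathcal A$. The sales lost by cutting all types in this way are

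$$\theta(\mathcal A)=\sum_\sigma x^*_\sigma\sum_{j\in\sigma\setminus\sigma^\circ}pq^{|B_\sigma(j)|}.$$

**Proposition 3.** *There is a constant $c_0\in(0,1)$ with the following property. Suppose $\mathcal A$ contains all arcs $(\emptyset,j)$ and $\theta(\mathcal A)\le c_0\varepsilon^4$. Given $T\ge C_0n^5/\varepsilon^{10}$ periods independent of $\mathcal A$, one can compute, in time polynomial in $|\mathcal A|$ and $T$, a market that is within distance $\varepsilon$ of $\mathbf x^*$ with probability at least $0.9$.*

The estimator maximizes the likelihood over paths in $\mathcal A$. For this restricted problem, the type discovery subproblem is a longest path problem in an acyclic network. With dual weights $\mu_t$, the arc $(A,j)$ has length

$$\sum_{t:\ A\cap S_t=\emptyset,\ j\in S_t}\mu_t\big(\mathbf 1\{j_t=j\}-\mathbf 1\{j_t=0\}\big).$$

For Theorem 1(b), take all arcs with $|A|<k$, where $k$ is the least integer with $q^k\le c_0\varepsilon^4$. There are at most $(n+1)^k$ of them, and $\theta(\mathcal A)\le q^k$.

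For Theorem 1(c), compute an $\eta$-sketch from separate data with $\eta=c_0\varepsilon^4/K$, and add the arcs $(\emptyset,j)$. If $(B,j)$ is the first missing arc of a type $\sigma$, that type contributes at most $x^*_\sigma q^{|B|}\le c(B,j)<\eta$ to the lost sales. Hence $\theta(\mathcal A)\le K\eta$, and Proposition 3 applies.

## 5. Complexity of Discovering Types

### 5.1. Markets Whose Types Cannot Be Imitated

A *design* consists of disjoint finite sets $Q_1,\dots,Q_D$, called *stages*, and rules of the forms "$j$ requires $a$" and "$j$ forbids $a$," where $a\neq j$. A list is *legal* if each entry is preceded by everything it requires and by nothing it forbids. A *solution* is a legal list $(j_1,\dots,j_D)$ with $j_s\in Q_s$.

We turn a design into a set of products. These are the elements of the stages, one *echo* $j'$ for each element $j$, and $2D+1$ *separators* $o_1,o_1',\dots,o_D,o_D',o_{D+1}$. Let $Q_s'$ be the set of echoes of $Q_s$. A solution corresponds to the *complete list*

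$$(o_1,\ j_1,\ o_1',\ j_1',\ \ o_2,\ j_2,\ o_2',\ j_2',\ \ \dots,\ \ o_D,\ j_D,\ o_D',\ j_D',\ \ o_{D+1}). \tag{4}$$

Every product has a fixed position in this pattern. We add three kinds of rules, all obeyed by complete lists:

1. Each product other than $o_1$ requires the nearest separator to its left in (4).
2. Each nonseparator forbids the nearest separator to its right in (4).
3. Each echo $j'$ requires $j$.

Let $\Delta$ bound the number of products that any one product requires or forbids.

**Proposition 4.** *Suppose $\mathbf x^*$ is supported on complete lists, and let $\hat{\mathbf x}$ be any market with*

$$d(\hat{\mathbf x},\mathbf x^*)\le\frac{p^5q^{4D}}{12\Delta}.$$

*Then $\hat{\mathbf x}$ gives probability at least $1/2$ to types that begin with a complete list.*

The tolerance does not otherwise depend on the sizes of the stages. The echoes are what defeat the example of §3.2. If a customer lists $G$ products of a stage, the sales of that stage reveal the mean of $q^G$. The sales of its echoes bound the mean of $q^{2G}$. Together they force $q^G$ to have almost no variance.

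### 5.2. Hiding a Coloring

Let $H$ be a graph with $m$ vertices and maximum degree four. We may assume that it has no isolated vertices. Orient its edges arbitrarily, and fix an integer $N\ge2$. Define

$$U=\Big\{z\in\mathbb Z_3^N:\sum_iz_i\ne0\Big\},\qquad \Gamma=\{\pm1\}\times\Big\{w\in\mathbb Z_3^N:\sum_iw_i=0\Big\}.$$

An element $(\nu,w)\in\Gamma$ permutes $U$ by $z\mapsto\nu z+w$. For any $z,z'\in U$, exactly one element of $\Gamma$ maps $z$ to $z'$: the coordinate sums determine $\nu$, and then $w=z'-\nu z$.

We introduce the following variables, with $1\le i\le N$:

- $y_{v,i}\in\mathbb Z_3$ for each vertex $v$;
- $z_{e,h,i}\in\mathbb Z_3$ for each edge $e$ and $0\le h\le N$, where the vector $z_{e,N}$ is fixed at $(1,0,\dots,0)$;
- $g_{e,h}\in\Gamma$ for each edge $e$ and $1\le h\le N$.

For each edge $e=uv$, the constraints $(e,0,i)$ and $(e,h,i)$, $h\geq1$, are respectively

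$$z_{e,0,i}=y_{u,i}-y_{v,i},\qquad z_{e,h,i}=\nu z_{e,h-1,i}+w_i\quad\text{where }(\nu,w)=g_{e,h}. \tag{5}$$

Summing over $i$ gives $\sum_iy_{u,i}-\sum_iy_{v,i}=\pm1$. So any assignment satisfying (5) yields a proper coloring $v\mapsto\sum_iy_{v,i}$.

Conversely, given a proper coloring $\chi$, define the *random encoding* of $\chi$ by making the following choices independently. Choose each vector $y_v$ uniformly among those with sum $\chi(v)$. Choose each of $z_{e,1},\dots,z_{e,N-1}$ uniformly in $U$. Then set $z_{e,0}=y_u-y_v\in U$, and let $g_{e,h}$ be the element mapping $z_{e,h-1}$ to $z_{e,h}$. This assignment satisfies (5).

The *role* of a variable is its name with the vertex or edge deleted: $y_i$, $z_{h,i}$, or $g_h$.

**Proposition 5.** *Consider $k$ variables that together have fewer than $N$ roles. Their joint law under the random encoding does not depend on $\chi$. For fixed $N$, it can be computed from $H$ in time $2^{O(k)}\,\mathrm{poly}(m)$.*

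### 5.3. Two Designs

Partition the edges into $\kappa$ groups of at most $4m/\kappa$ edges each. We will take $\kappa$ either constant or of order $\sqrt m$. For each group $\beta$ and each $(h,i)$, the *block* $X(\beta,h,i)$ consists of the constraints $(e,h,i)$ with $e$ in group $\beta$, together with their variables. A block has at most three roles and at most $b=\lceil12m/\kappa\rceil$ variables. It therefore has at most $R=3^{Nb}$ assignments.

Each block gives a stage. Its elements are pairs consisting of an assignment that satisfies the block's constraints and a *tag* in $\{1,\dots,R\}$. It remains to make different blocks agree on common variables, which we do in two ways.

**The conflict design.** Split the edges evenly. Let each element forbid every element that assigns a different value to a common variable. Then $D=\kappa N(N+1)$, and we may take $\Delta=n$.

**The routed design.** Let $\kappa=2^t\ge2$ be constant. Label the vertices and edges with independent uniform strings in $\{0,1\}^t$, and group the edges by label.

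The butterfly network has nodes $(l,\beta)$ with $0\le l\le t$ and $\beta\in\{0,1\}^t$. Nodes $(l-1,\beta)$ and $(l,\beta')$ are adjacent if $\beta$ and $\beta'$ agree outside bit $l$. For each edge $e$ and endpoint $v$, define a route through this network. At level $l$, it visits the string formed by the first $l$ bits of the label of $e$ and the last $t-l$ bits of the label of $v$.

There are at most $4m$ routes. Each visits a given node with probability $1/\kappa$ and is independent of all but at most four others. By Chebyshev's inequality, with probability $1-o(1)$ as $m\to\infty$, every node is visited by at most $b$ routes and every group has at most $4m/\kappa$ edges. We proceed only in that event.

For each node and each $i$, add a block without constraints. It contains $y_{v,i}$ for every vertex $v$ that has a route through the node, and it gives a stage as before. Now *link* the following pairs of blocks:

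- the blocks of adjacent nodes with the same $i$;
- the block of node $(t,\beta)$ with index $i$, and $X(\beta,0,i)$;
- $X(\beta,h,i)$ and each of $X(\beta,h+1,i)$ and $X(\beta,h,i+1)$, when these exist.

The blocks containing any one variable form a connected subgraph under these links. For $y_{v,i}$, this holds because all routes of $v$ start at the same node. For the other variables it follows from the third kind of link.

For each link, add a stage after all the block stages. Its elements are triples $(j,a,\text{tag})$. Here $j$ and $a$ are elements of the two linked stages that agree on common variables, and the tag is in $\{1,\dots,R\}$. The triple requires $j$ and $a$. Thus $D\le C_N\kappa\log\kappa$ for a constant $C_N$, and we may take $\Delta=4$.

**The hard market.** In either design, a solution assigns consistent values to all variables and satisfies (5). It therefore yields a proper coloring of $H$. Conversely, an assignment satisfying (5) and one tag per stage determine a solution.

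If $H$ is 3-colorable, fix a proper coloring. Let $\mathbf x^*$ be the law of the complete list obtained from its random encoding and independent uniform tags.

Every stage has at most $R^5$ elements, so $n\le2DR^5+2D+1\le R^6$ for large $m$. If $H$ is 3-colorable, then also $n\ge R$.

### 5.4. Simulating the Sales

Sampling types from $\mathbf x^*$ would require a coloring. Sampling its sales does not. Coefficients that involve few stages are independent of the coloring, and the tags make all other coefficients negligible.

**Proposition 6.** *Let $r=12C+14$ and $N=12r+1$. For either design and large $m$, one can generate $n^C$ periods of data from $H$ in time $2^{O(D+m/\kappa)}\,\mathrm{poly}(m)$, where the constant in the exponent depends only on $p$ and $C$. If $H$ is 3-colorable, the law of these data is within total variation distance $o(1)$ of the law of $n^C$ periods from $\mathbf x^*$.*

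We can now prove Theorem 2. Suppose that an algorithm as described there exists. Given $H$, build a design, generate data by Proposition 6, and run the algorithm up to its time bound. Accept if some returned type begins with a complete list.

This procedure never accepts a graph that is not 3-colorable. If $H$ is 3-colorable and $\varepsilon\le p^5q^{4D}/(12\Delta)$, it accepts with probability at least $2/3-o(1)$ by Proposition 4. Two repetitions bring the error below $1/3$. It remains to choose $\kappa$. The constants in the exponents below depend only on $p$ and $C$.

*Part (a).* Use the routed design. Let $\kappa$ be the largest power of two with

$$p^5q^{4C_N\kappa\log\kappa}/48\ge\varepsilon.$$

For small $\varepsilon$, this gives $\kappa=\Theta(\ell/\log\ell)$. Here $D$ is constant and $n=2^{O(m/\kappa)}$. Up to polynomial factors in $m$, the total time is

$$2^{O(m/\kappa)}+n^{\alpha\ell/\log\ell}=2^{O(m/\kappa)}+2^{O(\alpha m)}.$$

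For small enough $\varepsilon_0$ and $\alpha$, the time is $O(2^{\delta m})$, which contradicts rETH.

*Part (b).* Use the conflict design with $\kappa=\lceil\gamma\sqrt m\,\rceil$. The accuracy $n^{-2}$ suffices if $n\ge12p^{-5}q^{-4D}$. We have $D=O(\gamma\sqrt m)$ and, for 3-colorable $H$, $\log n\ge\log R=\Omega(\sqrt m/\gamma)$. So the condition holds for a small fixed $\gamma$ and large $m$. With this $\gamma$, $\log n=O(\sqrt m)$, and the total time is $2^{O(\sqrt m)}+2^{O(\alpha m)}$. Small $\alpha$ again contradicts rETH. ∎

## 6. Extension: Maximum Likelihood and Other Random Utility Models

By Proposition 2, a near-maximizer of the likelihood solves discovery. Since $C_0n^5/\varepsilon^{10}\le n^{26}$ for $\varepsilon\ge n^{-2}$ and large $n$, Theorem 2 implies the following.

**Corollary 2.** *Assume rETH and fix an integer $C\ge26$. Consider an algorithm that, given $T=n^C$ periods from any market, returns with probability at least $3/4$ a market $\hat{\mathbf x}$ with*

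$$\mathcal L(\hat{\mathbf x})\ge\max_{\mathbf x}\mathcal L(\mathbf x)-\varepsilon^2T/4.$$

*The lower bound of Theorem 2(a) applies to it for fixed $\varepsilon<\varepsilon_0$, and that of Theorem 2(b) applies for $\varepsilon=n^{-2}$.*

This covers market discovery run to that tolerance, whatever method is used for its subproblem.

The results also do not depend on the output being an explicit list. By Proposition 4, a single ranking drawn from an accurate model reveals a coloring with probability at least $1/2$. Theorem 2 therefore holds for algorithms that return any random utility model, such as a mixed logit, provided the time to sample one ranking is counted.

## 7. Conclusions

Under rETH, correct specification and independent stockouts do not remove the difficulty of finding customer types. With polynomially many periods, enumerating short lists has a nearly optimal exponent, although prediction takes polynomial time.

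The results also separate two meanings of a parsimonious market. A market with exactly $K$ types can be fitted in time polynomial in $nK/\varepsilon$. Being close to a market with polynomially many types is not enough, because every market has that property. Indeed, sampling $k$ types from any market gives expected distance at most $\frac12\sqrt{(n+1)/k}$ (compare Chierichetti et al. 2021). The hard markets thus have short, accurate descriptions that are difficult to find.

Our lower bounds are worst-case over markets and do not say that typical retail markets are hard. We have not optimized the polynomials in Theorem 1. It remains open whether the factor $\log\log(1/\varepsilon)$ in Theorem 2(a) can be removed, and whether discovery stays hard when the seller may choose the offer sets adaptively.

## Appendix. Proofs

### Proof of Proposition 1

(a) For $j\ge1$, let $f_j(S)$ be the right side of (1), with $c$ replaced by $\hat c$ on $\mathcal A$ and by zero elsewhere. Write $P_j=\mathbb P(j\mid S,\mathbf x)$. By orthogonality and (3),

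$$\mathbb E(f_j-P_j)^2\le\eta+\sum_{A:\,(A,j)\notin\mathcal A}c(A,j)^2(p/q)^{|A|}\le2\eta.$$

Set $f_0=1-\sum_{j\ge1}f_j$. Then $\mathbb E\|f-P\|_1\le2n\sqrt{2\eta}$.

Let $f^+$ be the positive part of $f$, and let $\pi=f^+/\|f^+\|_1$. The entries of $f$ sum to one, so

$$\|\pi-f^+\|_1=\|f^+\|_1-1\le\|f^+-P\|_1\le\|f-P\|_1.$$

Hence $\|\pi-P\|_1\le2\|f-P\|_1$, and $d(\pi,\mathbf x)\le2n\sqrt{2\eta}\le3n\sqrt\eta$.

(b) Let $k=\lfloor\log\eta/\log q\rfloor$, $M=2/(\eta p^k)$, and $\zeta=\eta/(4\sqrt M)$. The quantities $p^{-k}$, $M$, and $1/\zeta$ are polynomial in $1/\eta$. Every arc with $c\ge\eta$ has $|A|\le k$.

Define $\hat c$ by replacing the expectation in (2) with a sample average. There are at most $(n+1)^{k+1}$ arcs with $|A|\le k$. By Hoeffding's inequality and a union bound, polynomially many periods make all these estimates accurate to within $\zeta$, with probability at least $0.95$.

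We compute only some of the estimates. For each $j$, first examine $(\emptyset,j)$. Accept an examined arc if $\hat c\ge3\eta/4$. When $(A,j)$ is accepted and $|A|<k$, examine all arcs $(A\cup\{a\},j)$ not yet examined.

By monotonicity, every arc with $c\ge\eta$ is reached and accepted. Every accepted arc has $c\ge\eta/2$, so by (3) at most $M$ arcs are accepted for each $j$. We abort if this number is exceeded, which bounds the running time. The weighted squared error for each $j$ is at most $M\zeta^2q^{-k}\le\eta$. ∎

### Proof of Proposition 2

Write $P_{\mathbf x}$ for the choice probabilities of $\mathbf x$ and $P^*$ for those of $\mathbf x^*$. Let $\rho=\varepsilon^4/(32(n+1))$.

Sample $k=O(n/\rho^2)$ types from $\mathbf x$. By Hoeffding's inequality and a union bound over the pairs $(j,S)$, some uniform mixture of $k$ types has all choice probabilities within $\rho$ of $P_{\mathbf x}$. Adding $\rho$ to its probabilities gives a function $F$ with $P_{\mathbf x}\le F\le P_{\mathbf x}+2\rho$. There are at most $((n+1)!)^k=\exp(O(n^4\log n/\varepsilon^8))$ such functions.

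Suppose $d(\mathbf x,\mathbf x^*)>\varepsilon$. The standard inequality between Hellinger affinity and total variation gives

$$\mathbb E_S\sum_j\sqrt{P_{\mathbf x}P^*}\le\sqrt{1-\varepsilon^2}\le1-\varepsilon^2/2.$$

Therefore

$$\mathbb E_S\sum_j\sqrt{FP^*}\le1-\varepsilon^2/2+\sqrt{2\rho(n+1)}=1-\varepsilon^2/4.$$

If also $\mathcal L(\mathbf x)\ge\mathcal L(\mathbf x^*)-\varepsilon^2T/4$, then the product of $\sqrt{F/P^*}$ over the observations is at least $e^{-\varepsilon^2T/8}$. This product has mean at most $e^{-\varepsilon^2T/4}$. By Markov's inequality, the event has probability at most $e^{-\varepsilon^2T/8}$ for each such $F$. A union bound over $F$ completes the proof. ∎

### Proof of Proposition 3

A mixture of paths in $\mathcal A$ defines a unit flow $f$ that starts at $\emptyset$ and may stop at any node. Its choice probabilities are linear in the flow:

$$\mathbb P(j\mid S)=\mathbf 1\{j\in S\}\sum_{A:\,A\cap S=\emptyset}f(A,j),\qquad \mathbb P(0\mid S)=1-\sum_{j\geq1}\mathbb P(j\mid S).$$

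Conversely, every such flow decomposes into $O(|\mathcal A|)$ paths. The restricted likelihood problem is therefore a concave program over an explicit polytope.

Reserve weight $1/(2T(n+1))$ for each singleton and for the empty list. This bounds the arguments of the logarithms away from zero and lowers the optimum by at most one. The ellipsoid method then finds, in polynomial time, a market within two of the restricted optimum.

We next exhibit a good mixture of paths. Let $\theta=c_0\varepsilon^4$. Call $(\sigma,j)$ *lost* if $j\in\sigma\setminus\sigma^\circ$, and put $s_{\sigma j}=pq^{|B_\sigma(j)|}$. Build a market $\mathbf x'$ from the following pieces:

- for each $\sigma$, the type $\sigma^\circ$ with weight $(1-\theta)x^*_\sigma$;
- for each lost pair, the singleton $(j)$ with weight $x^*_\sigma s_{\sigma j}$;
- the empty list with weight $\theta-\theta(\mathcal A)$.

Then $d(\mathbf x',\mathbf x^*)\le2\theta$. Write $P'$ for its choice probabilities.

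Fix $S$. Match each true type $\sigma$ with a piece that makes the same choice. Use the singleton piece of $(\sigma,j)$ if $\sigma$ buys a lost product $j$, and use the piece $\sigma^\circ$ otherwise. Distinct types receive distinct pieces. The log-sum inequality, averaged over $S$, gives

$$\mathbb E_{\mathbf x^*}\log\frac{P^*}{P'}\le\log\frac1{1-\theta}+\sum_{(\sigma,j)\text{ lost}}x^*_\sigma s_{\sigma j}\log\frac1{s_{\sigma j}}.$$

By Cauchy–Schwarz, the last sum is at most $\big(\theta\sum_{i\ge0}pq^i\log^2(pq^i)\big)^{1/2}=O(\sqrt\theta)$.

The negative part of $\log(P^*/P')$ has mean at most $d(\mathbf x',\mathbf x^*)$, because $\log u\le u-1$. So its positive part has mean $O(\sqrt\theta)$. For small $c_0$, Markov's inequality gives $\mathcal L(\mathbf x')\ge\mathcal L(\mathbf x^*)-\varepsilon^2T/8$ with probability at least $0.95$. Since $2\le\varepsilon^2T/8$, Proposition 2 applies to the computed market. ∎

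### Proof of Proposition 4

Let $\varepsilon=p^5q^{4D}/(12\Delta)$. We use the fact that the means of a statistic bounded in absolute value by $M$ differ by at most $2Md$ under two markets at distance $d$. Write $\mathbb E_\sigma$ for expectation over $S$ when the type is $\sigma$.

*Step 1: Removing illegal lists.* Define $W=0$ if $J=0$, and otherwise

$$W(S,J)=\frac1p\Big(\sum_{a:\ J\text{ requires }a}\mathbf 1\{a\in S\}+\sum_{a:\ J\text{ forbids }a}\xi_a\Big).$$

Then $|W|\le\Delta/p$. Given that $\sigma$ buys $j$, the products in $B_\sigma(j)$ are absent, and each other product besides $j$ is still present with probability $p$. So the conditional mean of $W$ is the number of rules that $j$ violates in $\sigma$.

Hence $\mathbb E_\sigma W=0$ for legal $\sigma$. If $\sigma$ is illegal and its longest legal prefix has length $k$, then $\mathbb E_\sigma W\ge pq^k$. Cutting $\sigma$ to that prefix changes its choice with probability at most $q^k$.

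Let $\bar{\mathbf x}$ be obtained from $\hat{\mathbf x}$ by cutting every list in this way. Since $\mathbb E_{\mathbf x^*}W=0$,

$$d(\bar{\mathbf x},\mathbf x^*)\le\varepsilon+\frac{\mathbb E_{\hat{\mathbf x}}W}p\le\varepsilon+\frac{2\Delta\varepsilon}{p^2}\le\frac{3\Delta\varepsilon}{p^2}. \tag{6}$$

*Step 2: The shape of legal lists.* By rule 1, the separators in a legal list form an initial segment of $o_1,o_1',o_2,\dots$, in that order. By rules 1 and 2, every other product lies after its left separator, and before its right separator if that is present. In particular, nothing follows $o_{D+1}$. If the list has $G_s$ products from $Q_s$ and $G_s'$ from $Q_s'$, rule 3 gives $G_s'\le G_s$.

*Step 3: A statistic that detects incomplete lists.* Let $\Psi=\Psi_0+\sum_{s=1}^D\Psi_s$, where

$$\Psi_0=\mathbf 1\{J=0\}-\frac qp\,\mathbf 1\{J=o_{D+1}\},$$

$$\Psi_s=pq^2\,\mathbf 1\{J=o_s\}+q(1-2p)\,\mathbf 1\{J\in Q_s\}-\mathbf 1\{J\in Q_s'\}.$$

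The events are disjoint, so $|\Psi|\le1/p$.

Fix a legal $\sigma$. If $o_{D+1}$ is present, it is last. Therefore

$$\mathbb E_\sigma\Psi_0=q^{|\sigma|}\,\mathbf 1\{o_{D+1}\notin\sigma\}. \tag{7}$$

If $o_s\notin\sigma$, then $\mathbb E_\sigma\Psi_s=0$. Otherwise put $\omega=q^{|B_\sigma(o_s)|}$, $u=1-q^{G_s}$, and $u'=1-q^{G_s'}\le u$. The three events in $\Psi_s$ have probabilities $\omega p$, $\omega qu$, and $\omega q^2(1-u)u'$. The last formula also holds if $o_s'$ is absent, since then $u'=0$. Thus

$$\begin{aligned}\mathbb E_\sigma\Psi_s&=\omega q^2\big[p^2+(1-2p)u-(1-u)u'\big]\\&=\omega q^2\big[(u-p)^2+(1-u)(u-u')\big].\end{aligned} \tag{8}$$

Both terms in the last bracket are nonnegative, and both vanish if $G_s=G_s'=1$. If $G_s\ne1$, then $|u-p|\ge pq$. If $G_s=1$ and $G_s'=0$, the second term equals $pq$. So (8) is at least $\omega p^2q^4$ unless $G_s=G_s'=1$.

It follows that $\mathbb E_\sigma\Psi=0$ for complete lists. Now let $\sigma$ be legal but incomplete. There are two cases.

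- Some $s\le D$ with $o_s\in\sigma$ has $(G_s,G_s')\ne(1,1)$. For the first such $s$, $\omega=q^{4(s-1)}$, so (8) is at least $p^2q^{4D}$.
- There is no such $s$. Then $\sigma$ lacks $o_{D+1}$ and has length at most $4D$, so (7) is at least $q^{4D}$.

In both cases $\mathbb E_\sigma\Psi\ge p^2q^{4D}$.

*Step 4: Conclusion.* Since $\mathbb E_{\mathbf x^*}\Psi=0$, (6) gives $\mathbb E_{\bar{\mathbf x}}\Psi\le6\Delta\varepsilon/p^3$. The incomplete lists therefore have mass at most $6\Delta\varepsilon/(p^5q^{4D})=1/2$ under $\bar{\mathbf x}$. Each list of $\bar{\mathbf x}$ is a prefix of the list of $\hat{\mathbf x}$ from which it came. ∎

### Proof of Proposition 5

There are fewer than $N$ roles, so we can choose $i^*,h^*\in\{1,\dots,N\}$ such that no role has the form $y_{i^*}$, $z_{h,i^*}$, or $g_{h^*}$. The variables $y_{v,i}$ with $i\ne i^*$ are independent and uniform, whatever $\chi$ is.

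Condition on all the $y$ variables and fix an edge $e=uv$. The map

$$(z_{e,1},\dots,z_{e,N-1})\mapsto(g_{e,h})_{h\ne h^*}$$

is a bijection from $U^{N-1}$ to $\Gamma^{N-1}$. Its inverse runs (5) forward from $z_{e,0}$ to recover $z_{e,h}$ for $h<h^*$, and backward from the fixed vector $z_{e,N}$ to recover $z_{e,h}$ for $h\ge h^*$. Hence the $g_{e,h}$ with $h\ne h^*$ are uniform and independent, across edges as well, and they are independent of the $y$ variables.

Both recursions act on each coordinate separately. So for $i\ne i^*$, the variable $z_{e,h,i}$ is a fixed function of $y_{u,i}$, $y_{v,i}$, and $(g_{e,h})_{h\ne h^*}$. The $k$ given variables are thus fixed functions of at most $(N+1)k$ independent uniform variables, each with at most $3^N$ values. Enumerating these values computes the law without reference to $\chi$. ∎

### Proof of Proposition 6

Let $\mathcal A$ consist of the arcs $(A,j)$ for which $A\cup\{j\}$ contains at most $2r$ nonseparators. There are at most $n(n+1)^{2r}2^{2D+1}$ of them.

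Suppose first that $H$ is 3-colorable. Write $\operatorname{pos}(j)$ for the position of $j$ in (4). If every member of $A$ has an earlier position than $j$, then

$$c(A,j)=q^{\operatorname{pos}(j)-1}\,\mathbb P_{\sigma\sim\mathbf x^*}\big(A\cup\{j\}\subseteq\sigma\big). \tag{9}$$

Otherwise $c(A,j)=0$.

*Arcs in $\mathcal A$.* Separators belong to every complete list. The presence of a nonseparator prescribes some tags and the assignments of at most two blocks. So the event in (9) involves independent uniform tags and at most $4r$ blocks. These blocks have at most $4rb$ variables and at most $12r<N$ roles. By Proposition 5, we can compute (9) exactly in time $2^{O(b)}\mathrm{poly}(m)$ without a coloring.

*Arcs outside $\mathcal A$.* A complete list has two nonseparators for each stage, namely an element and its echo. So if (9) is positive, the event prescribes the tags of more than $r$ distinct stages. Hence $c(A,j)<R^{-r}$.

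We have thus computed an $R^{-r}$-sketch of $\mathbf x^*$. Proposition 1(a) gives a predictor $\pi$ with $d(\pi,\mathbf x^*)\le3nR^{-r/2}$. Draw $n^C$ independent offer sets, and draw their outcomes from $\pi$. The total variation distance from true data is at most

$$3n^{C+1}R^{-r/2}\le3R^{6C+6-(6C+7)}=3/R.$$

All probabilities involved are rational, and sampling them with finitely many random bits adds an error of $o(1)$. The running time is $2^{O(D+m/\kappa)}\mathrm{poly}(m)$.

If $H$ is not 3-colorable, the same formulas still define a predictor, and the procedure runs within the same time bound. ∎
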